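\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newcommand{\ka}{\mathsf{K}_{\mathrm a}}
\newcommand{\dm}{\mathsf{D}_{\mathrm m}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\En}{\mathsf{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb T}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Energy Exponent of Unsourced Multiple Access With Unknown Real-Valued Delays, Linearly Many Users and Growing Payloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian asynchronous unsourced multiple access channel (AUMAC) in which $\ka$ users share $\M$ codewords of length $n$ and are delayed by arbitrary real numbers in $[0,\dm]$. A fractional delay acts by trigonometric interpolation. The per-user probability of error $\epsilon$ is fixed, the load $(1-\epsilon)\ka/n$ tends to $\nu>0$, the net payload $k=\log(\M/\ka)\le n$ tends to infinity, and $e^{-\sqrt k}\le\dm\le n$. In this regime we determine the exponent of the minimum codeword energy over all codes. Without delay information, the energy is $(1-\nu)^{-2k+o(k)}$ for $\nu<1$ and superexponential in $k$ for $\nu\ge1$, whereas synchronous users need only $e^{2\nu k+o(k)}$. Thus timing uncertainty of a vanishing fraction of a symbol changes the exponent, and uncertainty of a whole block changes it no further. A wrap-decoder attains the optimum, using codewords built from prime harmonics at many power levels. If $(\log\ka)/k\to\theta<\infty$, then revealing all delays to the receiver lowers the exponent if and only if $\nu>1-e^{-\theta}$. The achievability results also hold for integer delays, but the converse needs fractional ones.
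\end{abstract}

\section{Introduction}

In machine-type networks, many devices send short messages to one receiver without coordination. The \emph{unsourced multiple access channel} (UMAC) \cite{Pol17} models this by a common codebook and a per-user probability of error (PUPE). Its basic question is how much energy a given number of users needs.

For synchronous users, many-user limits are studied in \cite{CCG17,Pol17,ZPT19,FJC21}. At high load they follow Shannon's formula: to deliver $\nu$ messages of $k$ nats per real channel use, the energy must be about $e^{2\nu k}$. In decibels this is linear in the load.

Uncoordinated devices are not synchronous. For a fixed number of users, asynchronous capacity is treated in \cite{CMP81,Ver89}. Asynchronous massive access schemes appear in \cite{AKFP19,CLGW23,KT26}, and \cite{FLNP23} shows that delays can even help on the binary adder channel. For the Gaussian asynchronous UMAC (AUMAC) with worst-case integer delays, Wu, Lin, Mross and Jorswieck \cite{Wu24,Wu25} derived finite-blocklength achievability bounds for i.i.d.\ Gaussian codebooks. In \cite{Wu25}, following \cite{SBM16}, they use a \emph{wrap-decoder}, which folds the end of the observation onto its beginning. Their curves lie a few decibels above the synchronous bound, and they barely move when the receiver is told the delays. Since no converse is given, two questions remain. Is the loss fundamental? When is delay information useful?

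We answer both at the level of the energy exponent, for real-valued delays, a number of users proportional to the blocklength, and growing payloads (Definition~\ref{def:scaling}). Real-valued delays arise whenever the symbol clocks are not aligned. They replace Shannon's law by a different one:
\[
e^{2\nu k}\quad\text{becomes}\quad(1-\nu)^{-2k}.
\]
The new law has a pole at one user per real channel use. It is the same for all maximal delays from $e^{-\sqrt k}$ symbols to a whole block, and a wrap-decoder attains it. Delay information leaves the exponent unchanged up to an explicit critical load and lowers it beyond that load, where we give upper and lower bounds. Our codes also serve the integer-delay model of \cite{Wu25}. Our converse does not cover that model.

The principle that an unknown parameter costs a signal dimension is familiar from noncoherent communication \cite{ZT02}; see \cite{OLKYS26} for a point-to-point channel with one unknown scalar. The closest many-user result known to us is by Kowshik and Polyanskiy \cite{KP21}, for unknown quasi-static fading. They use equal-power Gaussian codewords and a projection decoder, and obtain an achievable exponent of the form $\nu/(1-\nu)$. Widely separated power levels were used in noncoherent networks by Lapidoth \cite{Lap05}. Here we find the optimal distribution of levels, realize it under delays as long as the block, and show that no code does better.

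The converse is the main difficulty. A general code may align the timing uncertainty of different users, and may do so differently at each amplitude. We measure this uncertainty by a convex function of the log-amplitude, using Gurvits' method \cite{Gur08} and an identity of Marcus, Spielman and Srivastava \cite{MSS15}. We then bound the message information by $k$ times the derivative of that function. The resulting differential inequality integrates to the law above.

\textit{Notation:} Logarithms are natural unless a base is shown, and $[m]=\{1,\dots,m\}$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The Euclidean and operator norms are $\|\cdot\|$, the distance from $\phi$ to the nearest integer is $\tn{\phi}$, and $\preceq$ is the positive-semidefinite order. The imaginary unit is $\mathrm i$.

\section{System Model and Preliminaries}

Let the blocklength $n$ be odd. For a codeword $x=(x_0,\dots,x_{n-1})\in\R^n$ with unitary discrete Fourier transform $\hat x$, let
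\[
\tilde x(t)=n^{-1/2}\sum_{|j|<n/2}\hat x_j e^{2\pi\mathrm ijt/n},\qquad t\in\R,
\]
be its trigonometric interpolant. The transmitted waveform $x(t)$ equals $\tilde x(t)$ on $[0,n)$ and is zero elsewhere. This is a zero-padded multicarrier symbol.

\begin{definition}
Let $0\le\dm\le n$. A delay vector is any $d_{[\ka]}\in[0,\dm]^{\ka}$. If user $i$ sends the codeword $x^{(i)}$, the receiver observes
\[
Y_t=\sum_{i=1}^{\ka}x^{(i)}(t-d_i)+Z_t,\qquad t=0,\dots,n+\lceil\dm\rceil-1,
\]
where the $Z_t$ are i.i.d.\ $\mathcal N(0,1)$.
\end{definition}

For integer delays this is the channel of \cite{Wu25}. The messages $W=(W_1,\dots,W_{\ka})$ are independent and uniform on $[\M]$.

\begin{definition}\label{def:code}
A code \emph{without delay information} of energy $\En$ consists of an encoder $f:[\M]\to\R^n$ with $\|f(m)\|^2\le\En$ for all $m$, and a decoder that maps the observation to a list $\mathcal L$ of at most $\ka$ messages. For every delay vector it must satisfy
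\begin{equation}\label{eq:pupe}
\frac1{\ka}\sum_{i=1}^{\ka}\Pr\big(W_i\notin\mathcal L\text{ or }W_i=W_j\text{ for some }j\ne i\big)\le\epsilon .
\end{equation}
The infimum of the energies of such codes is $\En^*$.
\end{definition}

\begin{definition}
A code \emph{with perfect delay information} is defined in the same way, except that the decoder may also depend on $d_{[\ka]}$. The encoder may not. The infimum of the energies is $\En^*_{\mathrm{DI}}$.
\end{definition}

The order of the list carries no information, so the net payload is $k:=\log(\M/\ka)$.

\begin{definition}\label{def:scaling}
In the \emph{linear regime}, $\epsilon\in(0,1)$ is fixed, $n\to\infty$, and
\[
\ka/n\to\mu\in(0,\infty),\qquad k\to\infty,\qquad k\le n .
\]
The load is $\nu:=(1-\epsilon)\mu$. The payload $k$ may grow arbitrarily slowly.
\end{definition}

The wrap-decoder forms $\tilde Y_t=Y_t+Y_{t+n}$ for $t<\lceil\dm\rceil$ and $\tilde Y_t=Y_t$ for the other $t<n$. Since $\tilde x$ has period $n$,
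\begin{equation}\label{eq:wrap}
\tilde Y=\sum_{i=1}^{\ka}\mat S^{d_i}f(W_i)+\tilde Z,\qquad \operatorname{Cov}(\tilde Z)\preceq2\mat I,
\end{equation}
where $(\mat S^dx)_t:=\tilde x(t-d)$. The matrix $\mat S^d$ multiplies tone $j$ by $e^{-2\pi\mathrm ijd/n}$. Hence $\mat S^d=e^{d\mat A}$, where $\mat A$ is real and skew-symmetric with eigenvalues $-2\pi\mathrm ij/n$, $|j|<n/2$.

\section{Main Results}

Theorem~\ref{thm:1} treats a receiver that does not know the delays, and Theorem~\ref{thm:2} one that does. Define
\[
\sigma(\nu):=\log\frac1{1-\nu}\quad\text{for }\nu<1,\qquad\sigma(\nu):=\infty\quad\text{for }\nu\ge1 .
\]

\subsection{Decoding Without Delay Information}

\begin{theorem}\label{thm:1}
Let the delays be real-valued, with $e^{-\sqrt k}\le\dm\le n$.
\begin{enumerate}
\item For every $\bar\mu>0$ there is a constant $C$ such that every code without delay information with $\ka\le\bar\mu n$, $1\le k\le n$ and $\En\ge1$ satisfies
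\begin{equation}\label{eq:converse}
(1-\epsilon)\frac{\ka}{n}\le1-\En^{-1/(2k)}+C\,\frac{\sqrt{k+\log\En}}{k}.
\end{equation}
\item In the linear regime,
\begin{equation}\label{eq:main}
\lim\frac{\log\En^*}{2k}=\sigma(\nu).
\end{equation}
For $\nu<1$ the limit is attained by a deterministic codebook and a decoder that uses only $\tilde Y$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:1} gives the proof. For $\nu>1$, \eqref{eq:converse} shows that $\log\En^*$ is at least of order $k^2$.

To see where the formula comes from, measure log-amplitude in units of $k$ nats. A decoded user still has one unknown real parameter, its delay. This occupies one real dimension at every amplitude below the user's own. After $vn$ strong users have been placed, $(1-v)n$ dimensions remain. The next $n\,dv$ users therefore need a log-amplitude range of $dv/(1-v)$, and integration gives $\sigma(\nu)$.

Wrapping is what lets this argument survive long delays. After wrapping, a codeword made of a few harmonics of tone $j$ depends on its delay only through the single phase $jd/n$ modulo $1$. The decoder therefore does not pay for the $1+\dm$ delay hypotheses per wrong codeword that enter the bound of \cite{Wu25}.

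\begin{corollary}\label{cor:int}
In the linear regime, suppose that \eqref{eq:pupe} is required only for integer delays in $[0,\dm]$, where $0\le\dm\le n$. Then $\limsup(\log\En^*)/(2k)\le\sigma(\nu)$. If $\log(1+\dm)=o(k)$, in particular for synchronous users, then $(\log\En^*)/(2k)\to\nu$.
\end{corollary}

\subsection{Decoding With Perfect Delay Information}

A receiver that knows $d_{[\ka]}$ must still find out which delay belongs to which codeword. The known delays can be spaced $1/\ka$ of a symbol apart or closer. They then look like a continuum until the codeword amplitude reaches $\ka$.

\begin{theorem}\label{thm:2}
Consider the linear regime with real-valued delays and $e^{-\sqrt k}\le\dm\le n$. Suppose that $(\log\ka)/k\to\theta\in[0,\infty]$, and let $\nu_{\mathrm c}:=1-e^{-\theta}$.
\begin{enumerate}
\item If $\nu\le\nu_{\mathrm c}$ or $\theta=\infty$, then $(\log\En^*_{\mathrm{DI}})/(2k)\to\sigma(\nu)$.
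\item If $\theta<\infty$ and $\nu>\nu_{\mathrm c}$, then every limit point $\sigma_{\mathrm{DI}}$ of $(\log\En^*_{\mathrm{DI}})/(2k)$ satisfies
\begin{equation}\label{eq:DI}
\theta+\nu-\nu_{\mathrm c}\le\sigma_{\mathrm{DI}}\le\min\big\{\theta+e^\theta(\nu-\nu_{\mathrm c}),\,(1+\theta)\nu\big\}<\sigma(\nu).
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:2} proves Theorem~\ref{thm:2} and Corollary~\ref{cor:int}. For finite $\theta$, delay information removes the pole. For $\theta=0$, the bounds in \eqref{eq:DI} coincide and give the synchronous exponent.

\section{Numerical Results}

Table~\ref{tab} evaluates the limiting formulas. The $o(k)$ terms are omitted, so the entries are not finite-blocklength bounds. The last row is what our construction guarantees with a single power level.

\begin{table}[h]
\centering
\caption{The exponent $\lim(\log\En)/(2k)$ as a function of the load}\label{tab}
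\begin{tabular}{lcccccc}
\toprule
$\nu$ & $0.25$ & $0.5$ & $0.75$ & $0.9$ & $1$ & $1.5$\\
\midrule
Synchronous & $0.25$ & $0.50$ & $0.75$ & $0.90$ & $1.00$ & $1.50$\\
With delay information, $\theta=1$ & $0.29$ & $0.69$ & $1.12$--$1.32$ & $1.27$--$1.73$ & $1.37$--$2.00$ & $1.87$--$3.00$\\
Without delay information & $0.29$ & $0.69$ & $1.39$ & $2.30$ & $\infty$ & $\infty$\\
Single level, $\nu/(1-\nu)$ & $0.33$ & $1.00$ & $3.00$ & $9.00$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The value $\theta=1$ corresponds to $\M=\ka^2$, and then $\nu_{\mathrm c}\approx0.63$. The largest system in \cite{Wu25} has $n=4000$, $\ka=160$ and $\epsilon=0.05$. With $100$-bit messages this gives $\nu=0.038$ and $\nu_{\mathrm c}\approx0.076$, which is consistent with the small value of delay information observed there. This comparison is only indicative, because that system is finite and has integer delays.

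\section{Conclusions}

With unknown real-valued delays, linearly many users and growing payloads, the minimum energy of the AUMAC is $(1-\nu)^{-2k+o(k)}$ for $\nu<1$. The loss against synchronous access is therefore fundamental. It is caused by timing uncertainty within a symbol, and wrap-decoding prevents longer delays from adding to the exponent. For finite $\theta$, delay information lowers the exponent exactly above the load $1-e^{-\theta}$. We have not determined the exponent with delay information above that load for $0<\theta<\infty$, nor the exponent for integer delays when $\log(1+\dm)$ is not $o(k)$.

\appendices

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

\subsection{Converse}

Here and in Appendix~\ref{app:lem}, implied constants depend only on $\bar\mu$. Put
\[
b=\sqrt{k+\log\En},\qquad s_*=\tfrac12\log\En,\qquad\delta=e^{-b},\qquad p=\lceil b\rceil .
\]
We may assume $3\le b\le k$, since otherwise \eqref{eq:converse} holds with $C=3\bar\mu$. Then $k\le b^2$, $s_*\le b^2/2\le nb$ and $\delta\le\dm$.

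Let $\tau=(\tau_1,\dots,\tau_{\ka})$ be i.i.d.\ uniform on $(0,1)$, independent of the messages and noise, and take $d_i=\delta\tau_i$. All users occupy the samples $1,\dots,n$, and the other samples are independent noise. With $u_m=f(m)/\sqrt{\En}$, the observation is equivalent to
\begin{equation}\label{eq:Y}
Y=e^{s_*}\sum_i\mat S^{d_i}u_{W_i}+Z,\qquad Z\sim\mathcal N(0,\mat I_n).
\end{equation}
Independence of the messages and Fano's inequality for lists give
\begin{equation}\label{eq:fano}
I(W;Y)\ge\sum_iI(W_i;Y)\ge\ka\big((1-\epsilon)k-\log2\big).
\end{equation}

We replace each delayed codeword by a polynomial curve. Let $\mat\Pi$ be the projector onto the constant vectors, which form the kernel of $\mat A$. Let $\mat B=\delta(\mat A+e^{-s_*}\mat\Pi)$. Then
\begin{equation}\label{eq:B}
\|\mat B\|\le\pi e^{-b}\le e^{-b/2},\qquad e^{s_*}\|\mat B\|^p\le1,\qquad-\log|\det\mat B|=nb+s_*+O(n)=O(nb),
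\end{equation}
where the last estimate uses Stirling's formula. Define
\[
P_m(t)=\sum_{j=0}^{p}\frac{(t\mat B)^j}{j!}u_m,\qquad Q_m(t)=\sum_{j=0}^{p-1}\frac{(t\mat B)^j}{j!}u_m,\qquad\mat\Sigma_m=\int_0^1P_m'(t)P_m'(t)^\top dt .
\]
Then $P_m'=\mat BQ_m$ and $\Tr\mat\Sigma_m\le1$. For $t\in[0,1]$, the three vectors $\mat S^{\delta t}u_m$, $P_m(t)$ and $Q_m(t)$ are within $O(e^{-s_*})$ of each other. Let
\[
Y^{(s)}=e^s\sum_iP_{W_i}(\tau_i)+Z,\qquad J(s)=I(W,\tau;Y^{(s)}).
\]
For $w\in[\M]^{\ka}$ define
\begin{equation}\label{eq:Psi}
\Psi_w(s)=\min_{\lambda\in(0,1]^{\ka}}\frac12\Big[\log\det\Big(\mat I+e^{2s}\sum_i\lambda_i\mat\Sigma_{w_i}\Big)-\sum_i\log\lambda_i\Big],\qquad\psi(s)=\E\Psi_W(s)\ge0 .
\end{equation}
The minimum is attained because the objective diverges when some $\lambda_i\to0$. The next three lemmas are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:pert}
Let $X,X'$ be bounded random vectors in $\R^n$, and let $Z\sim\mathcal N(0,\mat I_n)$ be independent of $(U,X,X')$. For $s\le s'$ and $v=\Tr\operatorname{Cov}(X-X')$,
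\begin{gather}
0\le I(U;e^{s'}X+Z)-I(U;e^sX+Z)\le n(s'-s),\label{eq:slope}\\
I(U;X+Z)\le I(U;X'+Z)+\tfrac n2\log(2+4v/n).\label{eq:pert}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:lower}
For $0\le s\le s_*$, we have $I(\tau;Y^{(s)}\mid W)\ge\psi(s)-O(nb)$.
\end{lemma}

\begin{lemma}\label{lem:upper}
The function $\psi$ is convex and differentiable. For $0\le s\le s_*$, we have $J(s)\le\psi(s)+k\psi'(s)+O(nb)$.
\end{lemma}

Let $g=J-\psi$. By \eqref{eq:slope}, $J$ is Lipschitz with $J'\le n$. Hence $g$ is absolutely continuous, and Lemma~\ref{lem:upper} gives
\[
g'\le n-\psi'\le n-\frac gk+O\Big(\frac{nb}{k}\Big)\qquad\text{almost everywhere on }[0,s_*].
\]
Also $g(0)\le J(0)=O(n)$, because the covariance of the signal in $Y^{(0)}$ has trace $O(\ka)$. Multiplying by $e^{s/k}$ and integrating gives $g(s)\le nk(1-e^{-s/k})+O(nb)$. By Lemma~\ref{lem:lower},
\begin{equation}\label{eq:key}
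I(W;Y^{(s)})=J(s)-I(\tau;Y^{(s)}\mid W)\le nk\big(1-e^{-s/k}\big)+O(nb),\qquad0\le s\le s_* .
\end{equation}
The signals in $Y$ and $Y^{(s_*)}$ differ by a sum of $\ka$ independent vectors of norm $O(1)$. So \eqref{eq:pert} gives $I(W;Y)\le I(W;Y^{(s_*)})+O(n)$. Together with \eqref{eq:fano} and \eqref{eq:key}, this proves \eqref{eq:converse}.

Suppose that $(\log\En)/(2k)\to\sigma_0<\infty$ along a subsequence in the linear regime, where we replace $\En$ by $\max\{\En,1\}$ if necessary. Then \eqref{eq:converse} gives $\nu\le1-e^{-\sigma_0}$. This is the lower bound in \eqref{eq:main}.

\subsection{Achievability}

To treat all our results together, suppose that the receiver knows a set $\mathcal D$ containing the delays. We consider three cases, each with a parameter $\vartheta$:
\begin{itemize}
\item[(a)] $\mathcal D=[0,\dm]$ and $\vartheta=\infty$;
\item[(b)] $\mathcal D=\{d_1,\dots,d_{\ka}\}$ and $\vartheta=\theta=\lim(\log\ka)/k$;
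\item[(c)] $\mathcal D=\mathbb Z\cap[0,\dm]$ with $\log(1+\dm)=o(k)$, and $\vartheta=0$.
\end{itemize}
Whenever $\vartheta$ is finite, $|\mathcal D|\le e^{k\vartheta+o(k)}$.

\begin{lemma}\label{lem:code}
Consider the linear regime with $0\le\dm\le n$, in case (a), (b) or (c). Fix $0<y_1<\dots<y_L$ and $\nu_1,\dots,\nu_L>0$ such that $\nu<\sum_l\nu_l<\mu$ and
\begin{equation}\label{eq:Phi}
\Phi(y):=\sum_{l:\,y_l\le y}\nu_l+\sum_{l=1}^L\nu_l\min\{y,y_l,\vartheta\}<y\qquad\text{for all }y\in[y_1,y_L].
\end{equation}
Then for all large $n$ there is a deterministic codebook of energy $O(e^{2ky_L})$ and a decoder, using only $\tilde Y$ and $\mathcal D$, that satisfy \eqref{eq:pupe} for all permitted delay vectors.
\end{lemma}

The proof is in Appendix~\ref{app:code}. We now choose the levels. Let $\nu<\nu'<\min\{\mu,1\}$. Let $\Lambda(0)=0$, with $\Lambda'=1-\nu'+\Lambda$ for $y<\vartheta$ and $\Lambda'=1$ for $y>\vartheta$. Thus $\Lambda(y)=(1-\nu')(e^y-1)$ for $y\le\vartheta$, and $\Lambda$ reaches $\nu'$ at
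\begin{equation}\label{eq:top}
y_*=\begin{cases}\sigma(\nu'),&\nu'\le1-e^{-\vartheta},\\ \vartheta+1-(1-\nu')e^{\vartheta},&\text{otherwise.}\end{cases}
\end{equation}
For $0\le y\le y_*$, the differential equation gives
\[
\Lambda(y)+\int_0^{y_*}\min\{y,t,\vartheta\}\,d\Lambda(t)=\Lambda(y)+\int_0^{\min\{y,\vartheta\}}\big(\nu'-\Lambda(t)\big)\,dt=y .
\]
Put $\zeta=y_*/L$, $y_l=l\zeta$ and $\nu_l=\big(\Lambda(l\zeta)-\Lambda((l-1)\zeta)\big)/(1+2\zeta)$. Moving the mass of $d\Lambda$ up to the points $y_l$ does not increase the first term on the left. It increases the second by at most $\zeta\Lambda(y)\le\zeta y$. Hence $\Phi(y)\le y(1+\zeta)/(1+2\zeta)<y$. For large $L$, the total mass $\nu'/(1+2\zeta)$ exceeds $\nu$.

By Lemma~\ref{lem:code}, energy $O(e^{2ky_*})$ suffices. Taking case (a) and letting $\nu'\downarrow\nu$ completes the proof of Theorem~\ref{thm:1}.

\section{Proofs of Theorem~\ref{thm:2} and Corollary~\ref{cor:int}}\label{app:2}

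For the lower bounds, keep the notation of Appendix~\ref{app:1}, but take $d_i=\delta\lceil\ka\tau_i\rceil/\ka$ in \eqref{eq:Y}. Let $d^\uparrow$ be the sorted delay vector, which takes at most $4^{\ka}$ values. Relabelling the users shows that the decoder for $d^\uparrow$ has PUPE at most $\epsilon$. So the lower bound in \eqref{eq:fano} holds for $I(W;Y,d^\uparrow)$, and
\[
I(W;Y,d^\uparrow)\le I(W;Y)+\ka\log4 .
\]
Let $s_1=\min\{s_*,\log\ka\}$. By \eqref{eq:slope}, lowering the amplitude in \eqref{eq:Y} to $e^{s_1}$ loses at most $n(s_*-s_1)$ nats. Since $|d_i-\delta\tau_i|\le1/\ka$, we have $e^{s_1}\|\mat S^{d_i}u_{W_i}-P_{W_i}(\tau_i)\|=O(1)$. Now \eqref{eq:pert} and \eqref{eq:key} give
\[
(1-\epsilon)\frac{\ka}{n}\le1-e^{-s_1/k}+\frac{s_*-s_1}{k}+O\Big(\frac bk\Big).
\]
Every finite limit point $\sigma_0$ of $s_*/k$ therefore satisfies
\[
\nu\le1-e^{-\min\{\sigma_0,\theta\}}+\max\{\sigma_0-\theta,0\}.
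\]
This gives the lower bounds in both parts of Theorem~\ref{thm:2}.

The upper bound in part 1 follows from $\En^*_{\mathrm{DI}}\le\En^*$. For part 2 we use case (b) of Lemma~\ref{lem:code}. A single level with $\nu_1\downarrow\nu$ and $y_1>(1+\theta)\nu_1$ gives the bound $(1+\theta)\nu$. For $\nu\ge1$ this is the smaller term in \eqref{eq:DI}, and it is finite. For $\nu_{\mathrm c}<\nu<1$, \eqref{eq:top} gives the bound $\theta+1-z=\theta+e^\theta(\nu-\nu_{\mathrm c})$, where $z=(1-\nu)e^\theta<1$. This is strictly less than $\theta-\log z=\sigma(\nu)$.

The first claim of Corollary~\ref{cor:int} follows from case (a). For the second, case (c) with a single level gives the upper bound $\nu$. The lower bound follows by taking all delays zero and combining \eqref{eq:fano} with $I(W;Y)\le\frac n2\log(1+\ka\En/n)$.

\section{Proofs of Lemmas~\ref{lem:pert}--\ref{lem:upper}}\label{app:lem}

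\subsection{Proof of Lemma~\ref{lem:pert}}

Realize $V=X+e^{-s}Z$ as a degraded version of $V'=X+e^{-s'}Z'$, with $Z'$ standard Gaussian. The difference in \eqref{eq:slope} is $I(U;V'\mid V)\ge0$, and
\[
I(U;V'\mid V)\le I(X;V'\mid V)=n(s'-s)+h(V')-h(V)\le n(s'-s).
\]
For \eqref{eq:pert}, write $Z=Z_1+Z_2$ with independent $Z_1,Z_2\sim\mathcal N(0,\mat I/2)$. The vector $X+Z$ is the sum of $X'+Z_1$ and $X-X'+Z_2$. By the chain rule,
\[
I(U;X+Z)\le I(U;X'+Z_1)+h(X-X'+Z_2)-h(Z_2).
\]
By \eqref{eq:slope}, the first term is at most $I(U;X'+Z)+\frac n2\log2$. The Gaussian maximum-entropy bound shows that the rest is at most $\frac n2\log(1+2v/n)$.

\subsection{Proof of Lemma~\ref{lem:lower}}

Fix $W=w$. Let $\mat V(\tau)$ be the $n\times\ka$ matrix with the independent columns $v_i=e^sP'_{w_i}(\tau_i)$.

\emph{Step 1: the expected determinant.} Let $F(z)=\det(\mat I+e^{2s}\sum_iz_i\mat\Sigma_{w_i})$. For positive definite $\mat C$ and a random vector $v$,
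\[
\E\det(\mat C+vv^\top)=\det\mat C\,\big(1+\Tr(\mat C^{-1}\E vv^\top)\big)=(1+\partial_z)\det(\mat C+z\,\E vv^\top)\big|_{z=0}.
\]
Applying this to one column at a time, as in \cite[Thm.~4.1]{MSS15}, gives
\[
\E\det(\mat I+\mat V\mat V^\top)=\prod_i(1+\partial_{z_i})F\big|_{z=0}.
\]

A real polynomial is \emph{real stable} if it has no zero with all variables in the open upper half-plane. The polynomial $\det(\sum_iz_i\mat C_i)$ is real stable when the $\mat C_i$ are positive semidefinite and one of them is definite. Applying $1-\partial_{z_i}$, or fixing a variable at a real value, yields a real stable polynomial or zero \cite[Sec.~3.2]{MSS15}. Substituting $z\mapsto-z$ gives the same for $1+\partial_{z_i}$. Thus $F$ is real stable. By the Cauchy--Binet formula its coefficients are nonnegative, and its constant term is positive. The operation $F\mapsto(1+\partial_{z_i})F|_{z_i=0}$ preserves these three properties.

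We now follow Gurvits \cite{Gur08}. Fix all variables but one at positive values. The resulting polynomial $\varphi$ has only negative real roots, so $\varphi(\lambda)\le\varphi(0)e^{a\lambda}$ for $\lambda\ge0$, where $a=\varphi'(0)/\varphi(0)$. Taking $\lambda=1/(1+a)$ gives
\[
\varphi(0)+\varphi'(0)\ge e^{-1}\inf_{0<\lambda\le1}\varphi(\lambda)/\lambda .
\]
So each operation decreases $\inf F(\lambda)/\prod_i\lambda_i$, taken over the remaining variables in $(0,1]$, by at most a factor $e$. After $\ka$ operations,
\[
\E\det(\mat I+\mat V\mat V^\top)\ge e^{-\ka}e^{2\Psi_w(s)}.
\]

\emph{Step 2: one large minor.} The determinant $\det(\mat I+\mat V\mat V^\top)$ is the sum of the squares of all square minors of $\mat V$, including the empty minor $1$. There are at most $2^{n+\ka}$ minors. Hence one of them, $\Delta(\tau)$, with fixed row set $\mathcal R$ and column set $\mathcal C$, satisfies
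\[
\max_{[0,1]^{\ka}}\log|\Delta|\ge\Psi_w(s)-O(n).
\]
The function $z\mapsto\max_{t\in[0,1]}\log|t-z|-\int_0^1\log|t-z|\,dt$ is continuous on $\mathbb C$ and vanishes at infinity, so it is bounded. By factoring, every polynomial $\varphi$ of degree at most $p$ satisfies $\max_{[0,1]}\log|\varphi|\le\int_0^1\log|\varphi|+O(p)$. The minor $\Delta$ has degree at most $p$ in each variable. Starting at its maximizer and applying this inequality to one variable after another, we obtain
\[
\E\log|\Delta(\tau)|\ge\Psi_w(s)-O(nb).
\]

\emph{Step 3: entropy.} Condition also on $\tau_{\mathcal C^c}$ and $Z_{\mathcal R}$. The map $(\tau_{\mathcal C},Z_{\mathcal R^c})\mapsto Y^{(s)}$ between $n$-dimensional spaces has Jacobian $\pm\Delta$. The coordinates in $\mathcal R$ impose $|\mathcal C|$ equations of degree at most $p$ on $\tau_{\mathcal C}$, and $Z_{\mathcal R^c}$ is then determined. By B\'ezout's theorem, each point has at most $p^{|\mathcal C|}$ preimages with $\Delta\ne0$. The change-of-variables formula gives
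\[
h(Y^{(s)}\mid W=w)\ge h(\tau_{\mathcal C},Z_{\mathcal R^c})+\E\log|\Delta|-|\mathcal C|\log p\ge\Psi_w(s)-O(nb).
\]
Subtracting $h(Z)=O(n)$ and averaging over $w$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:upper}}

Fix $w$. Since $F$ has nonnegative coefficients, the objective in \eqref{eq:Psi} is jointly convex in $(s,\log\lambda_1,\dots,\log\lambda_{\ka})$. Hence $\Psi_w$ is convex. Fix $s$ and a minimizer $\lambda$, and put
\[
\mat G_i=e^{2s}\lambda_i\mat\Sigma_{w_i},\qquad\mat G_{\mathcal T}=\mat I+\sum_{i\in\mathcal T}\mat G_i,\qquad\mat G=\mat G_{[\ka]},\qquad\ell_i=\Tr(\mat G^{-1}\mat G_i).
\]
The objective at this fixed $\lambda$ is a smooth majorant of $\Psi_w$ that touches it at $s$. Therefore $\Psi_w$ is differentiable, with $\Psi_w'(s)=\sum_i\ell_i$.

The derivative of the objective in $\log\lambda_i$ is $(\ell_i-1)/2$. So $\ell_i\le1$ for all $i$, with equality on $\mathcal U:=\{i:\lambda_i<1\}$. Since $\ell_i\le\Tr\mat G_i\le e^{2s}\lambda_i$ and $s\ge0$, it follows that $\lambda_i\ge e^{-2s}$ for all $i$.

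We will describe the channel output using only about $\Psi_w'(s)$ of the messages. All sets chosen below are deterministic functions of $w$.

\emph{Step 1: a dominating set of users.} We find $\mathcal T\supseteq\mathcal U$ such that
\begin{equation}\label{eq:T}
|\mathcal T|\le\Psi_w'(s)+1+O(\ka/b),\qquad\Tr(\mat G_{\mathcal T}^{-1}\mat G_i)\le e^b\quad\text{for all }i\notin\mathcal T .
\end{equation}
We use a form of volume sampling \cite{DRVW06}. The polynomial $\det(\mat G_{\mathcal U}+\sum_{i\notin\mathcal U}z_i\mat G_i)/\det\mat G$ has nonnegative coefficients and equals $1$ when all $z_i=1$. It is thus the generating function of a random vector of nonnegative integers, whose means are the $\ell_i$, $i\notin\mathcal U$. Let $\mathcal S$ be the support of this vector, and let $\bar\ell=\sum_{i\notin\mathcal U}\ell_i\le\ka$.

Since $\E|\mathcal S|\le\bar\ell$, Markov's inequality gives $\Pr(|\mathcal S|\le\bar\ell+1)\ge1/(\ka+1)$. There are at most $2^{\ka}$ subsets, so some $\mathcal S_0$ of size at most $\bar\ell+1$ satisfies
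\[
\det\mat G_{\mathcal U\cup\mathcal S_0}/\det\mat G=\Pr(\mathcal S\subseteq\mathcal S_0)\ge4^{-\ka}.
\]
Start with $\mathcal T=\mathcal U\cup\mathcal S_0$, whose size is at most $\Psi_w'(s)+1$. While some $i\notin\mathcal T$ violates the second condition in \eqref{eq:T}, add it to $\mathcal T$. Each addition multiplies $\det\mat G_{\mathcal T}$ by at least $1+\Tr(\mat G_{\mathcal T}^{-1}\mat G_i)>e^b$. As $\det\mat G_{\mathcal T}\le\det\mat G$, there are at most $(\ka\log4)/b$ additions. This proves \eqref{eq:T}.

\emph{Step 2: a predictor.} In this step expectations are conditional on $W=w$. Let $X_i=e^sQ_{w_i}(\tau_i)$ and $\|v\|_*=\|\mat G_{\mathcal T}^{-1/2}\mat Bv\|$. The identity $\mat BX_i=e^sP'_{w_i}(\tau_i)$ shows that the timing uncertainty of a user controls its whole signal. In particular, for $i\notin\mathcal T$ we have $\lambda_i=1$, and so
\[
\E\|X_i\|_*^2=\Tr(\mat G_{\mathcal T}^{-1}\mat G_i)\le e^b .
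\]
The means of these signals may add coherently, so we estimate their sum by Maurey's sampling argument. Select each $i\notin\mathcal T$ independently with probability $1/b$, and give it weight $b$. The resulting estimate is unbiased and has mean squared error at most $b\ka e^b$ in $\|\cdot\|_*$. By Markov's inequality, some set $\mathcal T'\subseteq\mathcal T^c$ satisfies
\[
|\mathcal T'|\le3\ka/b,\qquad\Big\|\sum_{i\notin\mathcal T}\E X_i-b\sum_{i\in\mathcal T'}\E X_i\Big\|_*^2\le3b\ka e^b .
\]

For $i\in\mathcal T$, let $r_i=\lceil\log_2\lambda_i^{-1/2}\rceil=O(b^2)$. Let $\kappa_i$ be the dyadic interval of length $2^{-r_i}\le\sqrt{\lambda_i}$ that contains $\tau_i$. Polynomials of degree at most $p$ satisfy $\int_0^1|\varphi'|^2\le O(p^4)\int_0^1|\varphi|^2$ \cite{HST37}. Combining this with the Poincar\'e inequality on each dyadic interval gives
\[
\sum_{i\in\mathcal T}\E\big\|X_i-\E[X_i\mid\kappa_i]\big\|_*^2\le O(p^4)\sum_{i\in\mathcal T}\Tr(\mat G_{\mathcal T}^{-1}\mat G_i)\le O(p^4n).
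\]
Define
\[
\hat X=\sum_{i\in\mathcal T}\E[X_i\mid\kappa_i]+b\sum_{i\in\mathcal T'}\E X_i,\qquad R=\sum_iX_i+Z-\hat X,\qquad\hat{\mat G}=\mat I+e^{2s}\sum_{i\in\mathcal T}4^{-r_i}\mat\Sigma_{w_i}.
\]
Then $\mat G_{\mathcal T}/4\preceq\hat{\mat G}\preceq\mat G$. The residual $R$ is the deterministic sampling error plus independent centered terms, and $\E\|Z\|_*^2\le n$. The preceding bounds therefore give
\begin{equation}\label{eq:res}
\E\|\hat{\mat G}^{-1/2}\mat BR\|^2\le4\,\E\|R\|_*^2\le ne^{O(b)}.
\end{equation}

\emph{Step 3: the description.} Let $\Gamma$ record the multisets of messages of $\mathcal T$ and of $\mathcal T'$. Let it also record the pairs $(r_i,\kappa_i)$, $i\in\mathcal T$, listed in the order of their messages. Then $\Gamma$ is a function of $(W,\tau)$ that determines $\hat X$ and $\hat{\mat G}$.

A multiset of $t\le\ka$ messages, together with its size, can be encoded in
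\[
\log(\ka+1)+\log\binom{\M+t-1}{t}\le tk+O(\ka)
\]
nats. A pair $(r_i,\kappa_i)$ needs $-\frac12\log\lambda_i+O(\log b)$ nats. Using \eqref{eq:T}, $k\le n$ and $k\le b^2$, we get
\[
H(\Gamma)\le k\psi'(s)-\tfrac12\E\sum_i\log\lambda_i+O(nb).
\]
By \eqref{eq:B}, \eqref{eq:res} and the Gaussian maximum-entropy bound,
\[
h(R\mid\Gamma)=h(\hat{\mat G}^{-1/2}\mat BR\mid\Gamma)+\tfrac12\E\log\det\hat{\mat G}-\log|\det\mat B|\le\tfrac12\E\log\det\mat G+O(nb).
\]
Adding the last two bounds yields
\[
h\Big(\sum_iX_i+Z\Big)\le H(\Gamma)+h(R\mid\Gamma)\le\psi(s)+k\psi'(s)+O(nb).
\]
Since $h(Z)\ge0$, the same bound holds for $I(W,\tau;\sum_iX_i+Z)$. By \eqref{eq:pert}, replacing $Q_m$ by $P_m$ adds at most $O(n)$. This proves the lemma.

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

Let $\bar\nu=\sum_l\nu_l$. Since $\Phi$ is upper semicontinuous, $\gamma:=\min_{[y_1,y_L]}(y-\Phi(y))$ is positive. Fix $\eta>0$ so small that
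\begin{equation}\label{eq:eta}
(1+\eta)\bar\nu<\mu,\qquad(1-7\eta)\bar\nu>\nu,\qquad\eta\big(y_L+2\bar\nu(1+y_L)\big)\le\gamma/2 .
\end{equation}
Then fix an integer $N\ge2$ with $N\gamma\ge2y_L+3$ and $\sum_l1/(\eta^2N\nu_l)\le\eta$. Implied constants may depend on these fixed quantities, but not on the delays.

\emph{Step 1: classes of tones.} We cover almost all tones $1,\dots,(n-1)/2$ by disjoint \emph{classes} $j\mathcal A=\{jq:q\in\mathcal A\}$, where $\mathcal A$ is a set of $N$ primes bounded by a constant $q_{\max}$.

Choose $q_0\ge4N/\eta$ so large that among any $N$ consecutive primes above $q_0$, the largest is at most $1+\eta/4$ times the smallest. This is possible by the prime number theorem. Group the primes above $q_0$ into consecutive blocks $\mathcal A_1,\mathcal A_2,\dots$ of size $N$. Keep finitely many blocks, enough that $\prod(1-1/q)\le\eta/4$ over the primes kept.

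The classes are the sets $j\mathcal A_a\subseteq[(n-1)/2]$ for which $j$ has no prime factor in $\mathcal A_1\cup\dots\cup\mathcal A_a$. They are disjoint, because $q$ is the smallest kept prime that divides $jq$. A tone is covered unless one of the following holds:
\begin{itemize}
\item no kept prime divides it;
\item it is divisible by $qq'$ for two primes $q,q'$ of the same block, possibly equal;
\item it exceeds $(n-1)/(2+\eta/2)$.
\end{itemize}
Each case has asymptotic density at most $\eta/4$. For the second, the density is at most $\sum_a(\sum_{q\in\mathcal A_a}1/q)^2\le N/q_0$. So for large $n$, the number $N_{\mathrm c}$ of classes satisfies $(1-\eta)n\le2NN_{\mathrm c}\le n$.

Identify the real signals on a class $j\mathcal A$ isometrically with $\mathbb C^{\mathcal A}$. In \eqref{eq:wrap}, a delay $d$ multiplies coordinate $q$ by $e^{-2\pi\mathrm iq\phi}$, where $\phi=jd/n\in\R/\mathbb Z$ is its \emph{phase}. For distinct $q,q'\in\mathcal A$, B\'ezout's identity gives $\tn{\phi}\le q_{\max}(\tn{q\phi}+\tn{q'\phi})$. Therefore, for every $\phi$,
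\begin{equation}\label{eq:coprime}
|1-e^{2\pi\mathrm iq\phi}|\ge2\tn{\phi}/q_{\max}\quad\text{for all but at most one }q\in\mathcal A .
\end{equation}

\emph{Step 2: encoder and decoder.} Assign $\lfloor2N\nu_le^k\rfloor$ messages to each pair of a class and a level $l$. This uses at most $\bar\nu ne^k<\M$ messages. All other messages are sent as zero. A message $m$ of level $l$ has amplitude $a_m=e^{ky_l}$ and codeword $a_mc_m$ in its class. The coordinates of all the $c_m\in\mathbb C^{\mathcal A}$ are drawn independently and uniformly from the unit disc. The energy is at most $Ne^{2ky_L}$.

A \emph{configuration} $\omega$ of a class is a set of its messages, at most $2(1+\eta)N\nu_l$ of them at level $l$, each with a phase $\phi_m$. It has at most $N_{\mathrm u}:=2(1+\eta)N\bar\nu$ messages. Its signal is
\[
x(\omega)=\sum_{m\in\omega}a_m\big(c_{m,q}e^{-2\pi\mathrm iq\phi_m}\big)_{q\in\mathcal A}.
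\]
It is \emph{admissible} if all its phases come from delays in $\mathcal D$. It is \emph{typical} if it has at least $2(1-\eta)N\nu_l$ messages at each level $l$.

In each class, the decoder looks for an admissible configuration whose signal is within distance $k$ of the projection of $\tilde Y$. If any exists, it outputs the messages of one such configuration, breaking ties by a fixed order of message sets. The whole list has at most $N_{\mathrm c}N_{\mathrm u}\le(1+\eta)\bar\nu n\le\ka$ entries.

\emph{Step 3: one configuration.} A \emph{witness} against $\omega_0$ is an admissible configuration $\omega$ that omits a message of $\omega_0$ and satisfies $\|x(\omega)-x(\omega_0)\|\le3k$. Fix $\mathcal D$, a typical $\omega_0$, and the codewords of all messages outside $\omega_0$. We claim that for large $n$,
\begin{equation}\label{eq:witness}
\Pr(\text{there is a witness against }\omega_0)\le e^{-k},
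\end{equation}
where the probability is over the codewords of $\omega_0$.

Write $\phi_m$ for the phases in $\omega_0$ and $\phi_m'$ for those in a witness $\omega$. For $m\in\omega_0$, put $\rho_m=a_m$ if $\omega$ omits $m$, and $\rho_m=a_m\tn{\phi_m'-\phi_m}$ otherwise. The \emph{scale} of $\omega$ is the least $y\in\{y_L,\,y_L-1/k,\,y_L-2/k,\dots\}$ with $e^{ky}\ge\max_m\rho_m$. It lies in $[y_1,y_L]$ and takes $O(k)$ values.

If $m$ is in both configurations, represent $\phi_m'-\phi_m$ in $[-1/2,1/2)$ and round it toward zero to a multiple of $1/a_m$. Round the other phases of $\omega$ to multiples of $1/a_m$ as well. This moves $x(\omega)$ by $O(1)$ and each $\rho_m$ by at most $1$. So the rounded configuration is within distance $4k$ of $x(\omega_0)$, and some $m_0\in\omega_0$ still has $\rho_{m_0}\ge e^{ky}/3$.

We count the rounded configurations that can arise at scale $y$, without reference to the codewords.
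\begin{itemize}
\item At a level with $y_l\le y$ there are at most $2(1+\eta)N\nu_l$ entries. Each has at most $e^{k(1+\min\{y_l,\vartheta\})+o(k)}$ choices of message and rounded phase.
\item At a level with $y_l>y$, no message of $\omega_0$ is omitted. Each of these messages has at most $e^{k\min\{y,\vartheta\}+o(k)}$ rounded phases. Since $\omega_0$ is typical, there are at most $4\eta N\nu_l$ further entries, each with at most $e^{k(1+y_L)+o(k)}$ choices.
\end{itemize}
By \eqref{eq:Phi} and \eqref{eq:eta}, the total number is at most
\[
\exp\Big(2Nk\big[(1+\eta)\Phi(y)+2\eta\bar\nu(1+y_L)\big]+o(k)\Big)\le\exp\big(2Nk(y-\gamma/2)+o(k)\big).
\]

Fix one of them, and condition on all codewords except $c_{m_0}$. The difference of the two signals is a fixed vector plus a diagonal matrix times $c_{m_0}$. If $m_0$ is omitted, all diagonal entries have modulus $\rho_{m_0}$. Otherwise \eqref{eq:coprime} shows that at least $N-1$ of them have modulus at least $2\rho_{m_0}/q_{\max}$. Hence the difference has norm at most $4k$ with probability $O(ke^{-ky})^{2(N-1)}$. A union bound over scales and configurations gives $\exp(-Nk\gamma+2ky_L+o(k))\le e^{-k}$, which proves \eqref{eq:witness}.

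\emph{Step 4: concentration for one class.} Fix a delay vector, and with it $\mathcal D$. Given the codebook, let $\beta$ be the probability over $W$ that the users of a class have distinct messages and form a typical configuration against which there is a witness. Call the class \emph{bad} if $\beta>2\eta$. We show that for some constant $c>0$,
\begin{equation}\label{eq:bad}
\Pr(\text{the class is bad})\le e^{-ck^2}.
\end{equation}

First draw the pattern that specifies which users fall into each level of the class. If the level counts are those of a typical configuration, draw $T=\lceil k\rceil$ assignments of messages to these users, uniformly subject to all messages in all assignments being distinct. Each of the $T$ resulting configurations has the law of the true one, given the pattern and distinctness. Let $\beta'$ be the probability that the counts are typical and at least $\eta T$ of the configurations have witnesses. Then $\beta\le\eta+\beta'$.

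Now fix the $T$ configurations and let the codebook be random. Suppose that at least $\eta T$ of them have witnesses, and choose one witness for each. Join two of these configurations if the witness of either uses a message of the other. Each witness has at most $N_{\mathrm u}$ messages, so this graph has average degree at most $2N_{\mathrm u}$. By Tur\'an's theorem it has an independent set of size $T'=\lceil\eta T/(2N_{\mathrm u}+1)\rceil$.

For a fixed family of $T'$ configurations, condition on all codewords outside the family. For each member, consider the event that it has a witness using no message of the other members. These events depend on disjoint sets of codewords, so they are conditionally independent. By \eqref{eq:witness}, each has probability at most $e^{-k}$. Thus $\E\beta'\le2^Te^{-kT'}$, and Markov's inequality gives \eqref{eq:bad}.

\emph{Step 5: one codebook for all delays.} Different classes have independent codewords. For a fixed delay vector, the probability that at least $\eta N_{\mathrm c}$ classes are bad is therefore at most
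\[
2^{N_{\mathrm c}}e^{-c\eta N_{\mathrm c}k^2}=e^{-\Omega(nk^2)}.
\]
This event depends only on the multiset of delays. Consider the permitted delay vectors whose entries are multiples of $1/\lceil e^{ky_L}\rceil$. The grid has $O(ne^{ky_L})$ points and $\ka$ is proportional to $n$, so there are $e^{O(nk)}$ such multisets. As $k\to\infty$, some codebook has fewer than $\eta N_{\mathrm c}$ bad classes for every one of them. Fix this codebook.

Given any permitted delay vector, round it down to the grid. In case (b), round $\mathcal D$ with it. Since $\|\mat A\|\le\pi$, rounding the delays moves the signal of any admissible configuration by $O(1)$. Suppose that the rounded true configuration of a class is typical and has no witness, and that the noise in the class has norm at most $k$. Then the decoder finds a configuration, and its signal is within $2k$ of the true one. After rounding, the distance is still at most $3k$, so this configuration contains every true message of the class.

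It remains to count. The number of users at level $l$ of a class is binomial, with mean tending to $2N\nu_l$. By Chebyshev's inequality and the choice of $N$, the counts are atypical with probability at most $\eta$. A repeated message in the class has probability $O(e^{-k})$. The noise in the class has dimension $2N$ and covariance at most $2\mat I$, so its norm exceeds $k$ with probability $o(1)$.

Hence, with probability at least $1-4\eta$, a class that is not bad delivers at least $2(1-\eta)N\bar\nu$ messages without collision. The expected number of successful users is at least
\[
(1-\eta)N_{\mathrm c}\cdot(1-4\eta)\cdot2(1-\eta)N\bar\nu\ge(1-7\eta)\bar\nu n .
\]
By \eqref{eq:eta}, this is at least $(1-\epsilon)\ka$ for large $n$. So \eqref{eq:pupe} holds for every permitted delay vector, which proves the lemma.

\end{document}
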